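# Robots on Given Paths with Non-Blocking Targets: Few Congested Junctions Are Tractable, One-Way Grids Are Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Robots on a graph must advance along prescribed paths, one step at a time and without collisions, until all of them reach their targets. We consider the case in which no target lies on another robot's path. Abrahamsen, Geft, Halperin and Ugav showed that this case is solvable in linear time if every vertex lies on at most two paths, and is NP-complete on general graphs if three are allowed. We strengthen both results.

Let $N(v)$ be the number of paths through $v$, let $k=\sum_v\max\{0,N(v)-2\}$, let $\Delta\ge2$ bound $N$, and let $L$ be the total length of the paths. We solve the problem on any graph in time $\Delta^{O(k)}L$. The earlier theorem is the case $k=0$. For $\Delta=3$ the time is $2^{O(k)}L$, and the Exponential Time Hypothesis rules out $2^{o(k)}L^{O(1)}$ on general graphs.

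We also answer the open question of the same authors: the problem remains NP-complete when no edge is used in both directions. This holds on a 2D grid with at most three paths per vertex, two paths per edge, three edges per path and one turn per path. Lowering any one of these four bounds makes that restricted problem polynomial.

## 1 Introduction

Trains and guided vehicles often have their routes fixed before they start. A controller can then decide only who waits for whom, and it must know whether some schedule avoids deadlock. This question is *multi-robot motion planning with given paths* (MRMP-GP). If finished robots obstruct nobody, it is the safety problem for processes that acquire unit resources in a fixed order.

The problem is NP-complete in the settings of packet networks [2], resource allocation [8] and vehicles on a grid [12]; see [11] for more recent work on deadlock safety. Parameterized algorithms are known for related problems in which the routes are part of the solution [5]. Some of them use multiplicity parameters on trees [3].

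The closest work is by Abrahamsen, Geft, Halperin and Ugav [1]. They introduced the *vertex multiplicity* (VM), the largest number of paths through one vertex. For non-blocking targets they gave a linear-time algorithm at VM 2. They proved NP-completeness at VM 3 on general graphs and at VM 4 on grids. They also proved hardness for one-way motion when blocking targets are allowed.

Three questions remain. Their algorithm does not apply once a single vertex lies on three paths. Grids with non-blocking targets and VM 3 are unclassified. Finally, each of their reductions uses either blocking targets or paths running in opposite directions, and they ask whether the problem is hard without both.

**Contribution.** We address all three questions, always for non-blocking targets unless stated otherwise.

First, we give an algorithm that is linear in the input size for every fixed value of the *excess* $k$, the total amount by which the multiplicities exceed two (Theorem 9). It uses the algorithm of [1] as a subroutine. With VM 3, the excess is the number of vertices on three paths, and the single-exponential dependence on it is optimal on general graphs under the Exponential Time Hypothesis (ETH; Corollary 16). The algorithm also tolerates blocking targets if every path has a vertex of its own (Corollary 10).

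Second, we prove NP-completeness for one-way motion on a grid with VM 3 (Theorem 11). This implies both hardness results of [1] for non-blocking targets and answers their question. Table 1 gives the comparison.

| Paper | Non-blocking targets | One-way required | Graph | VM | Turns |
|---|---|---|---|---|---|
| [12] | yes | no | grid | unbounded | > 20 |
| [1] | yes | no | general | 3 | n/a |
| [1] | yes | no | grid | 4 | 1 |
| [1] | no | yes | grid | 2 | 0 |
| **Theorem 11** | **yes** | **yes** | **grid** | **3** | **1** |

*Table 1. NP-complete cases. The paths in the last row also have at most three edges.*

Some ingredients have earlier counterparts. Rule 3 below is the first phase of the algorithm in [1], and Rule 4 extends its untangling operation. Branching on a small set of moves is in the spirit of partial-order reduction [13]. Our switch gadget is a pair of alternative precedence constraints, as in blocking job shops [10], and we combine switches much as edges are combined in constraint logic [6].

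## 2 Problem Definition and Assumptions

**MRMP-GP.** An instance consists of a graph and a set of robots. Robot $r$ has a simple path $\pi(r)$ from its *source* $s(r)$ to its *target* $t(r)$. Sources are distinct, and each robot starts on its source. A *move* takes one robot to the next vertex of its path, which must be vacant. A *solution* is a sequence of moves that brings every robot to its target.

**Variants.** An instance has *non-blocking targets* (NBT) if no target lies on the path of another robot. It is *one-way* (UNI) if no edge is used in both directions. A vertex is *private* if it lies on exactly one path.

**Parameters.** Let $N(v)$ be the number of paths containing $v$. Put
$$L=\sum_v N(v),\qquad k=\sum_v\max\{0,N(v)-2\},\qquad \Delta=\max\{2,\max_v N(v)\}.$$
Paths are listed vertex by vertex, and vertices on no path are ignored. We use the following result.

**Theorem 1 ([1]).** *For NBT instances of VM at most 2, one can find a solution or report that none exists in time $O(L)$.*

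## 3 Algorithm

All instances in this section are NBT. A vertex is *heavy* if it lies on at least three paths of the input. All other vertices, including any that we create, are *light*. This classification stays fixed as the instance shrinks. Thus light vertices always lie on at most two paths, and targets are light.

An *incidence* is a pair $(r,x)$ with $x$ heavy and on $\pi(r)$. The input has $K\le3k$ incidences. We never create one.

The algorithm guesses the order of visits at the heavy vertices and at $O(k)$ light vertices. It chooses those light vertices as it runs. Everything else is settled by reduction rules.

**Plans.** A robot that is second to reach a light vertex can wait there indefinitely. We therefore work with partial solutions. A *plan* is a legal sequence of moves with two properties:

- **(P1)** At the end, every robot stands on a light vertex that no other robot still has to enter to complete its path.
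- **(P2)** A robot that enters a light vertex previously occupied by another robot makes no further move.

**Lemma 2.** *An instance has a solution if and only if it has a plan.*

*Proof.* After a plan, the remainder of each path contains no other robot, by (P1), and no other target. The robots can then finish one at a time.

Conversely, scan a solution from its first move. Whenever a robot enters a light vertex that another robot has occupied earlier, erase its later moves. Both robots that use this vertex have now reached it, so nobody enters it again and the sequence remains legal. Each robot ends on such a vertex or on its target. ∎

**Operations.** A *refuge* of $r$ is a light vertex of $\pi(r)$ that lies on no other path, except possibly as that path's source. We modify instances in three ways.

- *Delete* a robot.
- *Cut* $r$ at a refuge $v\neq t(r)$: replace the part of $\pi(r)$ after $v$ by one new vertex.
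- *Advance* $r$ to $v\ne s(r)$: replace $\pi(r)$ by its suffix starting at $v$. This is allowed only if the vertices after $s(r)$, up to and including $v$, are vacant.

The *record* of a vertex in a plan is the ordered list of robots that occupy it, including a robot that starts there.

**Lemma 3.** *Let $P$ be a plan. Each of the following operations turns $P$ into a plan for the new instance:*

1. *any deletion;*
2. *any cut;*
3. *advancing $r$ to $v\neq s(r)$, if $r$ is first in the record of $v$ and all vertices strictly between $s(r)$ and $v$ are light. Such an advance is always allowed.*

*The new records are obtained by striking out robots whose paths no longer contain the vertex.*

*Proof.* For a deletion, erase the robot's moves. For a cut, erase any moves of $r$ after it reaches $v$. No other robot enters $v$, so legality, (P1) and (P2) persist.

In case 3, $r$ moves on from every intermediate vertex. By (P2) it is the first occupant of each of them, and by assumption it is the first occupant of $v$. Hence all these vertices are initially vacant. Start $r$ on $v$ and erase its moves up to $v$. Nobody used $v$ before $r$, so the sequence remains legal. Final positions are unchanged, and (P2) is inherited. ∎

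**Reduction rules.** A modification is *sound* if a solution of the new instance yields a solution of the old one. Advances are clearly sound.

> **Rule 1.** If $s(r)$ is a refuge of $r$, delete $r$.
>
> **Rule 2.** If a refuge $v\ne s(r)$ of $r$ is followed by at least two vertices of $\pi(r)$, cut $r$ at $v$.
>
> **Rule 3.** If $\pi(r)$ contains no source of another robot, delete $r$.

**Lemma 4.** *Cuts and Rules 1–3 are sound.*

*Proof.* For a cut or Rule 1, follow the new solution but keep $r$ on the refuge, which nobody else enters. When all other robots have finished, move $r$ to its target. For Rule 3, move $r$ to its target first. ∎

Call an instance *reduced* if none of Rules 1–3 applies.

**Trails.** In a reduced instance, let $r_0$ have a heavy source $x$. Its *trail* is the following walk. Start at $x$ and follow $\pi(r_0)$. On entering a light vertex that is the source of another robot, continue along that robot's path. Stop on entering a heavy vertex.

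Let $r_0,r_1,\dots$ be the robots followed. A light source lies on at most one other path, so $r_i$ determines $r_{i-1}$. The walk never switches to a robot with a heavy source. Hence the robots of a trail are distinct, and different trails have no robot in common.

The walk cannot reach a target, since Rule 3 would then apply to its last robot. It therefore ends at a heavy vertex $y$ on the path of some $r_l$. We call the incidences $(r_0,x)$ and $(r_l,y)$ the *ends* of the trail. For $i<l$, the vertex $s(r_{i+1})$ is a refuge of $r_i$, so it immediately precedes $t(r_i)$.

The *gap* of a trail is its first vacant light vertex, if it has one. A trail is *looped* if it enters its gap twice.

> **Rule 4** (for reduced instances). Let a looped trail have gap $u$. Then $u$ is the second vertex of some $\pi(r_i)$, and the trail enters $u$ again along $\pi(r_j)$ with $j>i$. Let $C$ be the instance consisting of $r_i,\dots,r_j$ after advancing $r_i$ to $u$ and cutting $r_j$ at $u$. All vertices of $C$ are light, so Theorem 1 decides $C$.
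>
> (a) If $C$ is solvable, delete $r_i,\dots,r_j$.
>
> (b) Otherwise advance $r_j$ to $u$, cut $r_i$ at $u$, and delete $r_{i+1},\dots,r_{j-1}$ successively by Rule 1.

**Lemma 5.** *Rule 4 is sound, and it transforms every plan as in Lemma 3. If $C$ has total length $c$, the rule reduces the total length of the instance by at least $\max\{1,c-4\}$.*

*Proof.* Consider case (a). Advancing $r_i$ and cutting $r_j$ are sound. By the definition of a trail, no robot outside $C$ starts on a path of $C$. We can therefore execute the solution of $C$ first, which proves soundness. Plans survive deletions.

In case (b), the vertices of $\pi(r_j)$ after its source and up to $u$ are light and vacant. All the operations are therefore allowed and sound.

Let $P$ be a plan. Robot $r_i$ moves in $P$, by (P1): its source is heavy or must still be entered by $r_{i-1}$. So $u$ has a first occupant, which is $r_i$ or $r_j$. If it were $r_i$, Lemma 3 would give a plan for $C$, contrary to Lemma 2. Hence it is $r_j$, and Lemma 3 covers all the operations.

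Case (a) removes total length at least $c$. Case (b) removes all but three vertices of $\pi(r_i)$, the paths of $r_{i+1},\dots,r_{j-1}$, and the nonempty part of $\pi(r_j)$ before $u$. This amounts to at least $\max\{1,c-4\}$. ∎

**The search.** To *guess a record* for $v$ is to branch over all lists of distinct robots whose paths contain $v$. After each operation we update the stored records as in Lemma 3. The algorithm first guesses a record for every heavy vertex and then proceeds in rounds.

1. Apply Rules 1–4 until none applies.
2. Guess a record for each gap that does not yet have one.
3. Look for a robot $r$ and a vertex $v\ne s(r)$ of $\pi(r)$ such that:
   - $v$ is heavy or is a gap;
   - $r$ is first in the record of $v$;
   - all vertices strictly between $s(r)$ and $v$ are light.

   If such a pair exists, advance $r$ to $v$ and begin a new round. Reject this branch if the advance is not allowed.
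4. If there is no such pair, stop. Reject if some source is heavy. Otherwise omit the heavy vertices from all paths, joining consecutive remaining vertices by edges. Return the answer of Theorem 1 on this *shortcut instance*.

**Lemma 6.** *Some branch accepts if and only if the input is solvable.*

*Proof.* All modifications in Steps 1 and 3 are sound. A solution of the shortcut instance also gives a solution of the current one. Indeed, nobody starts or waits on an omitted vertex, so robots can cross those vertices in consecutive moves. Thus an accepting branch yields a solution.

Conversely, fix a plan $P$ for the input and update it by Lemmas 3 and 5. Follow the branch that always guesses the true records of $P$. It never rejects in Step 3. Every advance shortens a path, so the branch reaches Step 4.

We claim that $P$ now has no move entering or leaving a heavy vertex. Otherwise let $\mu$ be the first such move, made by robot $r$.

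Suppose that $\mu$ enters a heavy vertex $v$. Then $r$ is its first occupant, and $r$ has entered no heavy vertex before. The pair $r,v$ qualifies in Step 3, a contradiction.

Otherwise $\mu$ takes $r$ from its heavy source to a light vertex. On the trail of $r=r_0$, let $r_i$ be the first robot whose second vertex $u$ is not a light source. Each of $r_0,\dots,r_{i-1}$ must wait for the next robot to move. Hence $r_i$ enters $u$ no later than $\mu$, and so $u$ is light. It is therefore the gap. Its first occupant $g$ enters it no later than $\mu$, and thus enters no heavy vertex on the way. The pair $g,u$ qualifies in Step 3, again a contradiction.

This proves the claim. By (P1), no source is heavy. Moreover, $P$ is a plan for the shortcut instance, so the branch accepts. ∎

**Running Time Analysis.** The main point is that few gaps require a guess. A *transition* starts from a reduced instance. It consists of one application of Rule 4 or one advance in Step 3, followed by exhaustive use of Rules 1–3.

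**Lemma 7.** *Let $T$ be a trail that is not looped. After a transition, either one of its two ends is no longer an incidence, or $T$ is still a trail with the same robots, vertices and gap.*

*Proof.* Let $T$ have robots $r_0,\dots,r_l$ and ends $(r_0,x)$ and $(r_l,y)$. Suppose that both ends survive.

First assume that no robot of $T$ is advanced. Robot $r_l$ remains, and its path still contains $y$. If $r_i$ remains and $i\ge1$, then its light source lies on another path, because Rule 1 does not apply. That path can only be $\pi(r_{i-1})$. By downward induction, all the robots remain and retain their portions of $T$.

No previously vacant light vertex of $T$ has become a source. Such a vertex would be a refuge of some $r_i$, followed by $s(r_{i+1})$ or $y$ and then by a target. Rule 2 would apply. So $T$ is unchanged.

Now assume that some $r_i$ is advanced to $v$. Then $i\ge1$, since $(r_0,x)$ survives. Rule 4 advances only robots of looped trails, so the advance is made in Step 3.

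The vertex $v$ lies on none of $\pi(r_0),\dots,\pi(r_{i-1})$. To see this, note that their only heavy vertex is $x$, which is occupied. If $v$ lay on one of them, it would be a gap used only by robots of $T$. It would then be the gap of $T$, and $T$ would enter it twice.

Consequently, after the advance, $\pi(r_{i-1})$ contains no other robot's source. For $j<i-1$, the only such source on $\pi(r_j)$ is $s(r_{j+1})$. Since Rule 3 is exhausted, $r_{i-1},\dots,r_0$ are all deleted. This contradicts the survival of $(r_0,x)$. ∎

**Lemma 8.** *Each branch guesses at most $K$ records in Step 2 and has at most $3K+1$ rounds.*

*Proof.* Each guess is made for the gap of a trail that is not looped. By Lemma 7, this trail keeps its gap, and causes no further guess, until one of its ends is lost. Charge the guess to a lost end, or to the initial end if the trail survives until the branch stops. An incidence is an end of at most one trail at a time and is lost at most once. It is therefore charged at most once.

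Step 3 advances a given robot to a given vertex at most once. There are at most $K$ such pairs with a heavy vertex, and at most $2K$ with a light vertex that has a record. ∎

A heavy vertex $x$ admits fewer than $3\,N(x)!\le6\Delta^{N(x)-2}$ records. A light vertex admits at most five. There are at most $k$ heavy vertices, so the number of branches is at most
$$(6\Delta)^k\,5^{3k}=(750\Delta)^k.$$

We next bound the work in one branch. Store the paths through each vertex and the number of other robots' sources on each path. With a worklist, the operations and Rules 1–3 cost $O(\Delta)$ per vertex removed from a path. Their total cost is $O(\Delta L)=O((k+1)L)$.

To exhaust Rule 4, *scan* the heavy sources in turn. For each, walk along its trail to the gap, and continue until the gap recurs or the trail ends. If the gap recurs, apply Rule 4 and then Rules 1–3. By Lemma 5, the decrease in total length pays for the walk beyond the gap and for the call to Theorem 1.

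If $r_0$ survives this, resume the walk at the old gap. This is valid because, had any robot up to that point been deleted, Rule 3 would have deleted all earlier robots of the trail. Apart from the work already paid for, a scan costs $O(L)$ per heavy source.

If a scan loses no incidence, Lemma 7 shows that no looped trail remains. Otherwise we scan again. By Lemma 8 there are $O(k+1)$ scans in the branch. Steps 2–4 take $O((k+1)L)$ time per round, so the branch takes $O((k+1)^2L)$ time. The soundness proofs construct a solution within the same bound.

**Theorem 9.** *For every NBT instance, one can find a solution or report that none exists in time*
$$O\big((750\Delta)^k(k+1)^2L\big).$$
*In particular, the problem is fixed-parameter tractable in $k$, since $\Delta\le k+2$. For VM 3 it is solvable in time $2^{O(k)}L$, where $k$ is the number of vertices on three paths.*

The private vertex of a path need not be its target.

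**Corollary 10.** *The same bound holds for instances with blocking targets, provided that every path contains a private vertex.*

*Proof.* We may assume that the targets are distinct. Split each path at a private vertex. The prefixes form an NBT instance, and so do the reversed suffixes. Neither has larger parameters than the input.

A solution of the input restricts to a solution of the prefix instance, because a robot can wait on its private vertex. Reversing time gives the same for the reversed suffixes. Conversely, a solution for the prefixes, followed by the reversal of a solution for the reversed suffixes, solves the input. ∎

## 4 Hardness Results

**Theorem 11.** *MRMP-GP is NP-complete on rectangular grids, even for instances that are both NBT and UNI and satisfy all of the following:*

1. *every vertex lies on at most three paths;*
2. *every edge lies on at most two paths;*
3. *every path has at most three edges;*
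4. *every path has at most one turn.*

A solution has at most $L$ moves, so the problem is in NP. For hardness we use the following form of planar satisfiability, which is NP-complete [4]. Clauses have two or three literals, and the variable–clause incidence graph is planar. Each variable occurs three times: one of its literals once, and the other twice.

We build a circuit whose signal is the event that a vertex is vacated. Dependencies inside a variable gadget must cross in the plane. Our gate permits a crossing at VM 3, at the price of one additional dependency that turns out to be harmless.

**Ports and wires.** Gadgets have input and output *ports*. An output port is the source of a gadget robot. An input port lies on paths of gadget robots and is the source of a wire robot. A port *opens* when the robot starting on it makes its first move. In a solution, $\tau(p)$ denotes the time at which port $p$ opens.

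A *wire* is a grid path $w_0,\dots,w_m$ from an output port to an input port. Each $w_i$ with $i<m$ has its own neighbor $e_i$ off the wire, called its *exit*. For $1\le i\le m$, a robot has the path $w_i,w_{i-1},e_{i-1}$.

Every solution satisfies $\tau(w_0)<\tau(w_m)$. Conversely, once $w_0$ opens, the wire robots can run to their targets in order, and $w_m$ opens.

**Gadgets.** There are three basic gadgets, with the following paths.

| Gadget | Robot | Path |
|---|---|---|
| Fork | $f_1$ | $(0,1),(0,0),(0,-1),(-1,-1)$ |
| | $f_2$ | $(-1,0),(0,0),(0,-1),(0,-2)$ |
| Switch | $\alpha$ | $(-1,0),(0,0),(0,1),(0,2)$ |
| | $\beta$ | $(1,0),(0,0),(0,-1),(0,-2)$ |
| Core | $a$ | $(0,0),(1,0),(1,1),(1,2)$ |
| | $b$ | $(-1,0),(0,0),(1,0),(1,-1)$ |
| | $c$ | $(0,-1),(0,0),(0,1),(-1,1)$ |
| | $p$ | $(-2,0),(-1,0),(-1,-1),(-1,-2)$ |
| | $q$ | $(0,-2),(0,-1),(-1,-1),(-2,-1)$ |

Near a gadget, each wire follows a prescribed *lead*. The next table lists the vertices of each lead that have exits, in order of distance along the wire from the port.

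| Gadget | Port | Lead | Corresponding exits |
|---|---|---|---|
| Fork | input $(0,0)$ | $(j,0)$, $j\ge1$ | $(j,-1)$ |
| | output $(0,1)$ | $(0,j)$, $j\ge1$ | $(1,j)$ |
| | output $(-1,0)$ | $(-j,0)$, $j\ge1$ | $(-j,1)$ |
| Switch | input $(0,1)$ | $(1,j)$, $j\ge1$ | $(2,j)$ |
| | output $(1,0)$ | $(j,0)$, $j\ge1$ | $(j,-1)$ |
| | input $(0,-1)$ | $(-1,-j)$, $j\ge1$ | $(-2,-j)$ |
| | output $(-1,0)$ | $(-j,0)$, $j\ge1$ | $(-j,1)$ |
| Core | input $Y=(1,0)$ | $(j,0)$, $j\ge2$ | $(j,-1)$ |
| | input $X=(1,1)$ | $(2,1)$, then $(3,j)$, $j\ge1$ | $(2,2)$, then $(4,j)$ |
| | input $F=(0,1)$ | $(0,j)$, $j\ge2$ | $(-1,j)$ |
| | output $O=(-2,0)$ | $(-j,0)$, $j\ge2$ | $(-j,1)$ |
| | output $Q=(0,-2)$ | $(0,-j)$, $j\ge2$ | $(1,-j)$ |

The ports of each gadget are listed in the cyclic order of their leads. The coordinates show the following facts, with the wire robots included.

- Every target, and in particular every exit, is private.
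- Every path has at most three edges and at most one turn.
- The only vertices on three paths are $(0,0)$ in a fork, and $(0,0)$ and $(1,0)$ in a core. No vertex lies on more.
- The only shared edges are $(0,0)\to(0,-1)$ in a fork and $(0,0)\to(1,0)$ in a core. Each is used twice, in the same direction.

A wire and a gadget share only a port, and wire robots never need to wait on ports other than their sources. The motions described below can therefore be combined without interference.

In a fork, both outputs open after the input in every solution. Once the input opens, $f_1$ and $f_2$ can run to their targets in turn.

A switch has two *links*. Link 1 has input $(0,1)$ and output $(1,0)$. Link 2 has input $(0,-1)$ and output $(-1,0)$. A link is *tight* in a solution if its input opens before its output.

**Lemma 12.** *(i) In every solution, each switch has a tight link.*

*(ii) Either link can be chosen to be* free*, in the following sense. Its output can be opened immediately. The output of the other link can be opened once that link's input is open. Both robots can finish once both inputs are open.*

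*Proof.* Suppose that $\alpha$ enters $(0,0)$ first. It must enter $(0,1)$ before $\beta$ can move, so link 1 is tight. The other case is symmetric.

To make link 2 free, move $\alpha$ to $(0,0)$. When $(0,1)$ opens, move $\alpha$ to its target and $\beta$ to $(0,0)$. When $(0,-1)$ is also open, move $\beta$ to its target. Link 1 is symmetric. ∎

A *gate* consists of a core and a fork. One wire joins $O$ to the input of the fork, and another joins one output of the fork to $F$. Call the other output of the fork $P$. Since $F$ and $O$ are consecutive around the core, the gate is planar. Its remaining ports have the cyclic order $Y,X,P,Q$.

**Lemma 13.** *(i) Every solution satisfies*
$$\tau(Y)<\tau(P),\qquad \tau(Y)<\tau(Q),\qquad \tau(X)<\tau(Q).$$

*(ii) Once $Y$ is open, $P$ can be opened. Once $X$ is open as well, all robots of the gate can finish, and $Q$ opens.*

*Proof.* Robot $b$ cannot move until $a$ has entered $Y$, and $p$ cannot move until $b$ has moved. Thus the first move of $b$ occurs after $\tau(Y)$ and before $\tau(O)$. Through the wires and the fork, it also precedes $\tau(P)$ and $\tau(F)$.

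If $c$ entered $(0,0)$ before $b$, it would have to enter $F$ before the first move of $b$. This is impossible, so $(0,0)$ is visited in the order $a,b,c$. Now $q$ moves only after $c$, and $c$ moves only after $b$ has entered $Y$. In turn, $b$ enters $Y$ only after $a$ has gone on to $X$. This proves (i).

For (ii), move $a$ to $Y$, move $b$ to $(0,0)$, and move $p$ to its target. The robots of the two wires and the fork can then finish, which opens $P$ and $F$. Once $X$ opens, move $a,b,c,q$ to their targets in this order. ∎

**The circuit.** Take one switch for each occurrence of a literal. Assign one of its links to the clause and the other to the variable.

For a clause, arrange its links in a ring, with a wire from the output of each link to the input of the next.

For a variable, let $\ell_0$ be the link of the literal that occurs once, and let $\ell_1,\ell_2$ be the links of the opposite literal. Take a fork and two gates $G,G'$. Primes denote ports of $G'$. Form a ring with the wires
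$$\mathrm{out}(\ell_0)\to\text{fork}\to\mathrm{in}(\ell_1),\qquad \mathrm{out}(\ell_1)\to Y,\qquad Q\to\mathrm{in}(\ell_2),$$
$$\mathrm{out}(\ell_2)\to Y',\qquad Q'\to\mathrm{in}(\ell_0).$$
Add two chords: a wire from the second output of the fork to $X$, and a wire from $P$ to $X'$. No wire is attached to $P'$.

**Lemma 14.** *The resulting instance is solvable if and only if the formula is satisfiable.*

*Proof.* Consider a solution. If $\ell_0$ and $\ell_1$ of one variable were both tight, the opening times would increase strictly along the cycle
$$\mathrm{out}(\ell_0),\ \mathrm{in}(\ell_1),\ \mathrm{out}(\ell_1),\ Y,\ P,\ X',\ Q',\ \mathrm{in}(\ell_0),\ \mathrm{out}(\ell_0).$$
If $\ell_0$ and $\ell_2$ were both tight, they would increase strictly along
$$\mathrm{out}(\ell_0),\ X,\ Q,\ \mathrm{in}(\ell_2),\ \mathrm{out}(\ell_2),\ Y',\ Q',\ \mathrm{in}(\ell_0),\ \mathrm{out}(\ell_0).$$
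Both are impossible. Hence some assignment makes true every literal that has a tight variable link.

The links of a clause ring cannot all be tight either. At a clause link that is not tight, the variable link of the same switch is tight by Lemma 12. The corresponding literal satisfies the clause.

Conversely, take a satisfying assignment. In each switch, make the clause link free if the literal is true, and make the variable link free otherwise. Every clause ring has a free link. Starting from its output, all ports of that ring can be opened in order.

For each variable, one of two cases holds.

- *Link $\ell_0$ is free.* Its output opens $X$ and $\mathrm{in}(\ell_1)$, and then $Y$. This opens $P$ and $Q$, hence $X'$ and $\mathrm{in}(\ell_2)$. Finally $Y'$, $Q'$ and $\mathrm{in}(\ell_0)$ open.
- *Links $\ell_1$ and $\ell_2$ are free.* Their outputs open $Y$ and $Y'$. Then $P$, $X'$, $Q'$ and $\mathrm{in}(\ell_0)$ open. The output of $\ell_0$ now opens $\mathrm{in}(\ell_1)$ and $X$, followed by $Q$ and $\mathrm{in}(\ell_2)$.

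Thus all input ports open, and all robots can finish. ∎

**Placement on the grid.** Start from a plane drawing of the incidence graph. Draw each ring around its clause or variable, extending it along the incident edges to their midpoints. At each midpoint two rings touch, and the switch is placed there.

Orient all rings counterclockwise, and name $\ell_1,\ell_2$ accordingly. Draw the two chords inside each variable ring. They meet only at $G$, so they do not cross. The wires around a switch then have the cyclic order input 1, output 1, input 2, output 2. Around a gate they have the order $Y,X,P,Q$. Up to reflection, these are the orders of the leads.

Place each fork, switch and core in its own $19\times19$ box, reflecting it if necessary. Its leads leave the box as rays at mutual distance at least three. Take a polynomial-size planar grid drawing with this embedding, refine the grid, and follow its edges by rectilinear paths. This extends the leads to disjoint wires in polynomial time.

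After a further constant refinement of the routing, we may assume the following outside the boxes. Segments have length at least three, and segments without a common endpoint have $L_\infty$-distance at least three.

Give each remaining wire vertex a neighbor off the wire as its exit. At a bend and its two neighbors, choose the outer side. Exits could otherwise coincide only at the inner corner of a bend, so they are all distinct. Each wire robot has a two-edge path and hence at most one turn.

Take an enclosing rectangular grid as the workspace. The listed properties of the gadgets now hold throughout, and Lemma 14 completes the proof of Theorem 11. ∎

**Tightness.** None of the four bounds can be improved unless P = NP.

**Proposition 15.** *If any one of the bounds in Theorem 11 is lowered by one, the resulting problem is solvable in polynomial time.*

*Proof.* Vertex multiplicity 2 is Theorem 1.

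Suppose that the paths are edge-disjoint. A vertex on three paths is not a target and is the source of at most one of them. It would need five incident edges. So VM is at most 2.

Suppose that the paths have at most two edges. Discard robots already on their targets. If some robot's second vertex is vacant, it can run to its target and be deleted. Repeat this. If robots remain at the end, none of them can move, and the instance is unsolvable.

Suppose that the paths are straight, a case also noted in [1]. Two intersecting collinear paths with the same direction violate NBT. Two with opposite directions share an edge, a source or a target, all of which are excluded. So each vertex lies on at most one horizontal and one vertical path, and Theorem 1 applies. ∎

**Corollary 16.** *Assume ETH, and consider instances that are NBT and UNI, have VM at most 3, and have paths of at most three edges. No algorithm decides them in time $2^{o(k)}L^{O(1)}$ on general graphs, or in time $2^{o(\sqrt k)}L^{O(1)}$ on grids.*

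*Proof.* Under ETH, 3SAT with $m$ clauses has no $2^{o(m)}$ algorithm [7]. First eliminate unit clauses and variables that occur once. Replace each remaining variable by one copy per occurrence, and join the copies by a cycle of implications. This gives our occurrence pattern with $O(m)$ variables.

Lemma 14 does not use planarity, so on general graphs we may use wires of constant length. Each variable contributes three forks and two cores, and hence exactly seven vertices on three paths. Therefore $k=O(m)$.

For grids, first apply Lichtenstein's reduction [9], which gives an equisatisfiable planar formula of size $O(m^2)$. Order each implication cycle according to the embedding, which preserves planarity. The construction then has $k=O(m^2)$ and polynomial size. ∎

## 5 Conclusion

With non-blocking targets, the exponential cost of coordination can be confined to the excess of paths over two per vertex. One-way traffic does not remove that cost, even on a grid with paths of three edges.

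We leave three questions open. Is the problem fixed-parameter tractable in the number of heavy vertices when their multiplicities are unbounded? Can the number of blocking targets be added to the parameter without the private vertices required by Corollary 10? On grids with VM 3, can the $2^{O(k)}$ dependence be brought closer to the lower bound in Corollary 16?
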